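# Combination of space dilation and random search for nonconvex nonsmooth optimization in an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a good metric for a nonconvex nonsmooth function can be learned during minimization. Let $f:\mathbb R^n\to\mathbb R$ have initial gap at most $\Delta$ and be $L$-Lipschitz in an unknown norm, which is within a known factor $\kappa$ of the Euclidean norm. First, a space dilation is computed from function values. Then, it is combined with a Metropolis walk. For each such norm, with high probability, the iterates are on average $(\delta,\varepsilon)$-stationary in the sense of Goldstein, with radius and residual both measured in that norm. The number of function values is $O(n^3L^2\Delta/(\delta\varepsilon^3))$ plus a term in which $\kappa$ enters only polylogarithmically. The guarantee extends to unknown volume-preserving changes of variables with a given Lipschitz bound. Finally, we prove that a polynomial dependence on $n$ or $\kappa$ is unavoidable, and that without volume preservation the cost is exponential in $n$.

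**Keywords** Lipschitz functions · Goldstein subdifferential · Variable metric · Space dilation · Oracle complexity

**Mathematics Subject Classification** 49J52 · 90C26 · 90C56 · 90C60

## 1 Introduction

The difficulty of a minimization problem often comes from its coordinates, and variable metric methods try to correct them during the computation. For nonsmooth functions, the main examples are space dilation [1], variable metric bundle methods [2] and the BFGS method [3]. Yousefpour [4] combined a quasi-Newton matrix with the descent directions of Goldstein [5] and reported good results on nonconvex problems. The analysis in [4] uses only bounds on the matrix, so it does not show that learning the matrix gains anything.

The complexity of Goldstein-type methods has since been studied in a fixed metric. A point is $(\delta,\varepsilon)$-stationary if some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$. In the Euclidean norm, randomized methods find such a point with $O(L^2\Delta/(\delta\varepsilon^3))$ gradients [6–8], or with $n$ times as many function values [9]. The first bound is optimal for zero-respecting methods in a range of parameters [10], and deterministic methods need exponentially many queries [11, 12]. Knowledge of $L$ can be avoided [13]. For weakly convex functions, cutting planes accelerate the computation of a descent direction [7]. A guarantee in the $\ell_1$ norm of the given coordinates appears in [8].

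In all these results, the algorithm is told the neighborhood in which subgradients may be combined. Suppose instead that $f$ is well scaled in an unknown norm $p$ with $\|x\|\le p(x)\le\kappa\|x\|$. To guarantee stationarity in $p$, a Euclidean method uses radius $\delta/\kappa$ and Lipschitz constant $\kappa L$, so its bound is multiplied by $\kappa^3$. Even if descent directions were free, the bound on the number of steps would be multiplied by $\kappa$. For convex and star-convex functions, ellipsoid methods make the effect of scaling polylogarithmic [1, 14]. We know of no such result for general Lipschitz functions.

A natural attempt is to fit an ellipsoid to the sizes of the gradients and to use it as the Goldstein neighborhood. To see the obstacle, consider near the origin
$$f(x)=x_1\cos\kappa x_3+x_2\sin\kappa x_3,\qquad p(x)^2=x_1^2+x_2^2+\kappa^2x_3^2 .$$
On the unit ball of $p$ we have $\partial f/\partial x_1>1/2$, so the origin is far from stationary. Now take the ellipsoid with semiaxes $r,r,\pi/\kappa$, where $r$ is small. In its coordinates, each partial derivative has maximal size between $r$ and $\pi r$, so it looks well scaled. Yet it contains points with gradients $\pm(1,0,0)$, and therefore declares the origin stationary.

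In this paper, we avoid such certificates. The ellipsoid serves only as the proposal region of a Metropolis walk, and it is contracted when a proposal changes $f$ too much. Theorem 4.1 shows that the iterates are stationary on average in the unknown norm. The factor $\kappa^3$ is replaced by $n^3$, and $\kappa$ remains only in an additive polylogarithmic term. Among ellipsoidal norms, the norm may even be chosen after the run (Corollary 4.1).

The theorem also covers nonlinear, nonsmooth coordinates that preserve volume. Hence the method globally minimizes functions that are convex in unknown coordinates of this kind and have bounded level sets (Corollary 4.2). The method is not the BFGS method, and we claim nothing about the algorithm of [4].

Several ingredients are known. Metropolis and annealing methods with adapted covariance appear in [15, 16]. Lee and Valiant [14] compute ellipsoid cuts from smoothed, truncated function values. Zhang, Liang and Charikar [17] bound hitting times of Langevin dynamics by restricted isoperimetry, and Balasubramanian et al. [18] treat local equilibrium as a notion of stationarity. Measure-preserving images of convex sets are sampled in [19]. What is added here is an inequality relating the walk to Goldstein stationarity in coordinates that the walk does not know, together with a metric update that maintains its hypothesis without convexity.

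Section 2 gives the definitions. The metric update is presented in Section 3 and the minimization algorithm in Section 4. Section 5 contains the lower bounds.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, the dual of a norm $q$ is $q^*$, and $|A|$ is the volume of a set $A$. For a positive definite matrix $H$, put
$$\|d\|_{H^{-1}}=\langle H^{-1}d,d\rangle^{1/2},\qquad E(H)=\{d:\|d\|_{H^{-1}}\le1\}.$$
Constants in $O(\cdot)$ are absolute.

We use two standard facts (see [20]). The ratio of the volumes of the unit balls of $\mathbb R^{n-1}$ and $\mathbb R^n$ is at most $\sqrt n$, so
$$|E(H)\cap(d+E(H))|\ge\tfrac12|E(H)|\quad\text{if }\|d\|_{H^{-1}}\le\tfrac1{2\sqrt n}.\tag{1}$$
If $w$ is uniform on the unit sphere of $\mathbb R^k$, $\|x\|\le1$ and $t>0$, then
$$\mathbb P(\langle w,x\rangle\ge t)\le e^{-kt^2/2}.\tag{2}$$

### 2.2 Nonsmooth analysis

For a locally Lipschitz function $g$, the Clarke subdifferential $\partial g(u)$ is the convex hull of the limits of gradients at points tending to $u$. Any null set of points may be omitted. The map $\partial g$ has a closed graph. By Lebourg's theorem, $g(u')-g(u)=\langle v,u'-u\rangle$ for some subgradient $v$ at a point of $[u,u']$; see [21].

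### 2.3 Admissible frames

The algorithm is given a point $x_0$ and numbers $\delta,\Delta>0$, $0<\varepsilon\le L$, $\kappa\ge3$ and $\beta\in(0,1)$. We assume that $f(x_0)-\inf f\le\Delta$.

**Definition 2.1** A norm $p$ is *admissible* if, for all $x,y$,
$$\|x\|\le p(x)\le\kappa\|x\|,\qquad |f(x)-f(y)|\le L\,p(x-y).$$
An *admissible frame* $(p,q,\Psi)$ consists of an admissible norm $p$, a norm $q$, and a homeomorphism $\Psi$ of $\mathbb R^n$ that preserves Lebesgue measure and satisfies
$$p(\Psi(u)-\Psi(u'))\le q(u-u')\quad\text{for all }u,u'.$$

We assume throughout that an admissible norm exists. No frame is known to the algorithm. In any admissible frame, $g=f\circ\Psi$ is $L$-Lipschitz with respect to $q$.

**Definition 2.2** The *stationarity measure* of the frame at $x=\Psi(u)$ is
$$s(x)=\min\Big\{q^*(v):\ v\in\operatorname{conv}\bigcup_{q(u'-u)\le\delta}\partial g(u')\Big\}.$$

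The function $s$ is lower semicontinuous and takes values in $[0,L]$. The main case is $\Psi=\mathrm{Id}$ and $q=p$. There, $s(x)\le\varepsilon$ says exactly that $x$ is $(\delta,\varepsilon)$-stationary in the norm $p$. A map $\Psi$ with Lipschitz constant $\chi$ in the norm $p$ is covered by taking $q=\chi p$.

We fix the parameters
$$\tau=\frac{\delta\varepsilon}{16n},\qquad m=\frac{8\sqrt n\,L}{\tau},\qquad J=\lfloor5n\ln\kappa\rfloor+1,\qquad \beta_0=\frac{\beta}{J(N+7\ln\kappa)}.\tag{3}$$
Here $N\ge1$ is the number of iterates, chosen in Section 4.2.

## 3 Metric update algorithm

### 3.1 Safe matrices

We do not try to approximate the unknown norm from both sides. It is enough that the ellipsoid never becomes too short in any direction.

**Definition 3.1** A positive definite matrix $H$ is *safe* if $\|d\|_{H^{-1}}\le m\,p(d)$ for all $d$ and all admissible norms $p$. A pair $(x,y)$ is *steep* if $|f(x)-f(y)|>\tau$.

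The matrix $m^{-2}I$ is safe. We use the scaled space dilation
$$H_+^{-1}=\Big(1-\frac1{2n}\Big)H^{-1}+2vv^T,\qquad\text{where }\langle Hv,v\rangle=1.\tag{4}$$

**Lemma 3.1** *The update (4) satisfies $\det H_+^{-1}\ge\frac32\det H^{-1}$ and $H_+\preceq e^{1/n}H$. If $H$ is safe and*
$$|\langle v,d\rangle|\le\frac{m}{2\sqrt n}\,p(d)\quad\text{for all $d$ and all admissible }p,\tag{5}$$
*then $H_+$ is safe.*

*Proof* The ratio of the determinants is
$$\Big(1-\frac1{2n}\Big)^{n-1}\Big(3-\frac1{2n}\Big)\ge3\Big(1-\frac1{2n}\Big)^n\ge\frac32 .$$
The second claim follows from $1-\frac1{2n}\ge e^{-1/n}$. Finally, safety and (5) give $\|d\|_{H_+^{-1}}^2\le(1-\frac1{2n}+\frac2{4n})m^2p(d)^2=m^2p(d)^2$. □

### 3.2 Computing the dilation direction

A steep pair shows that a large gradient exists, but such gradients may occupy a very small set. We therefore compute an averaged gradient. The following algorithm first finds a scale at which averaging preserves the slope.

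**Algorithm 1** Metric update

The input is $H$ and a steep pair $(x,y)$ with $y-x\in E(H)$.

**Step 0** (Initialization) Put $\hat f(\xi)=f(H^{1/2}\xi)$, $\xi_0=H^{-1/2}x$ and $\xi_1=H^{-1/2}y$.

**Step 1** (Select a scale) Put
$$\ell=\|\xi_1-\xi_0\|,\qquad\sigma=|\hat f(\xi_1)-\hat f(\xi_0)|/\ell,\qquad\rho=\ell/16 .$$
For $i=0,1$, draw $k_1=\lceil8\ln(1/\beta_0)\rceil$ independent uniform points from the ball of radius $\rho$ around $\xi_i$. If some point $\xi$ drawn around $\xi_i$ satisfies
$$|\hat f(\xi)-\hat f(\xi_i)|>\sigma\ell/8,\tag{6}$$
then replace $(\xi_0,\xi_1)$ by $(\xi_i,\xi)$ and repeat Step 1.

**Step 2** (Estimate an averaged gradient) Let $F$ be the function $\hat f-\frac12(\hat f(\xi_0)+\hat f(\xi_1))$, truncated to the interval $[-\sigma\ell/2,\sigma\ell/2]$. Compute the mean $\bar Z$ of $k_2=\lceil2^{17}n^3\ln(1/\beta_0)\rceil$ independent copies of
$$Z=\frac n\rho\,F(\xi+\rho w)\,w,$$
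where $\xi$ is uniform on $[\xi_0,\xi_1]$ and $w$ is independent and uniform on the unit sphere.

**Step 3** (Dilate) Apply (4) with $v=H^{-1/2}\bar Z/\|\bar Z\|$. If $\bar Z=0$, use any unit vector in its place.

**Proposition 3.1** *Suppose that $H\preceq\kappa^5m^{-2}I$. Then Step 1 is executed at most $6\ln\kappa$ times. If $H$ is also safe, then $H_+$ is safe with probability at least $1-7\beta_0\ln\kappa$.*

*Proof* Initially $\sigma>\tau$, because $\ell\le1$. By (6) and the choice of $\rho$, each replacement at least doubles $\sigma$. The Euclidean Lipschitz constant of $\hat f$ is at most $\kappa L\cdot\kappa^{5/2}/m\le\kappa^{7/2}\tau/8$. This proves the first claim.

Suppose that, at one of the two endpoints, a uniform sample satisfies (6) with probability greater than $1/8$. Then that execution of Step 1 proceeds to Step 2 with probability at most $(7/8)^{k_1}\le\beta_0$. Hence, outside an event of probability $6\beta_0\ln\kappa$, both probabilities are at most $1/8$ when Step 2 begins. Assume this from now on.

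Let $F_\rho$ be the average of $F$ over balls of radius $\rho$. The oscillation of $F$ is $\sigma\ell$, so
$$|F_\rho(\xi_i)-F(\xi_i)|\le\sigma\ell/8+\sigma\ell/8,\qquad i=0,1.$$
Thus $|F_\rho(\xi_1)-F_\rho(\xi_0)|\ge\sigma\ell/2$. The function $F_\rho$ is continuously differentiable, so the vector
$$G=\int_0^1\nabla F_\rho(\xi_0+t(\xi_1-\xi_0))\,dt$$
satisfies $\|G\|\ge\sigma/2>\tau/2$. Truncation and averaging preserve Lipschitz bounds. Therefore, for all $d$ and all admissible $p$,
$$|\langle G,H^{-1/2}d\rangle|\le L\,p(d).\tag{7}$$

The divergence theorem gives $\mathbb EZ=G$, as in [22]. Also $\|Z\|\le8n\sigma\le M:=16n\|G\|$. Put $t=\|G\|/(16\sqrt n)$. Then $\mathbb E\|\bar Z-G\|\le M/\sqrt{k_2}\le t$. Changing one sample changes $\|\bar Z-G\|$ by at most $2M/k_2$, so the bounded differences inequality gives
$$\mathbb P(\|\bar Z-G\|>2t)\le\exp\big(-k_2t^2/(2M^2)\big)\le\beta_0 .$$
If $\|\bar Z-G\|\le2t$, then $\bar Z/\|\bar Z\|$ and $G/\|G\|$ differ by at most $4t/\|G\|=1/(4\sqrt n)$. By (7) and the safety of $H$,
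$$|\langle v,d\rangle|\le\frac{2L}{\tau}\,p(d)+\frac{m}{4\sqrt n}\,p(d)=\frac m{2\sqrt n}\,p(d).$$
This is (5), and Lemma 3.1 completes the proof. □

## 4 Combining the random search with the space dilation

### 4.1 The walk in a fixed metric

In this subsection, we fix a safe matrix $H$ and an admissible frame. Write $E=E(H)$ and $\pi=e^{-f/\tau}$.

One step of the walk from $x$ draws $y$ uniformly from $x+E$. If $(x,y)$ is steep, the walk is stopped. Otherwise it moves to $y$ with probability
$$\alpha(x,y)=\tfrac12\min\{1,\pi(y)/\pi(x)\},$$
and stays at $x$ with the remaining probability. Its transition operator is
$$P\varphi(x)=\frac1{|E|}\int_{\substack{y\in x+E\\ (x,y)\text{ not steep}}}\big[\alpha(x,y)\varphi(y)+(1-\alpha(x,y))\varphi(x)\big]\,dy .$$
Steepness and $\pi(x)\alpha(x,y)$ are symmetric in $x$ and $y$. Hence $P$ is a self-adjoint contraction on $L^2(\pi\,dx)$. The measure $\pi\,dx$ need not be finite.

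For $\varphi\in L^2(\pi\,dx)$, define
$$c(x,y)=\begin{cases}\frac12\big(\pi(x)\varphi(x)^2+\pi(y)\varphi(y)^2\big)&\text{if $(x,y)$ is steep},\\[2pt] \frac14\min\{\pi(x),\pi(y)\}\,(\varphi(x)-\varphi(y))^2&\text{otherwise},\end{cases}$$
and $D(x)=|E|^{-1}\int_{x+E}c(x,y)\,dy$. Symmetrization gives
$$\langle\varphi,(I-P)\varphi\rangle_\pi=\int D(x)\,dx.\tag{8}$$
The second expression for $c$ never exceeds the first. Thus the integral in (8) is at most $\|\varphi\|_\pi^2$, and $P$ is positive semidefinite.

The walk has no knowledge of the descent directions of the frame. The next lemma shows that its energy nevertheless controls every short descent step.

**Lemma 4.1** *If $\|x'-x\|_{H^{-1}}\le1/(2\sqrt n)$ and $f(x')\le f(x)$, then*
$$\pi(x)(\varphi(x)-\varphi(x'))^2\le44\,(D(x)+D(x')).$$

*Proof* We first show that, for every $y$,
$$\pi(x)(\varphi(x)-\varphi(x'))^2\le22\,(c(x,y)+c(x',y)).\tag{9}$$
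Note that $\pi(x')\ge\pi(x)$. If both pairs are steep, the left side is at most
$$2\pi(x)\varphi(x)^2+2\pi(x')\varphi(x')^2\le4(c(x,y)+c(x',y)).$$
If one of the pairs is not steep, then $\pi(y)\ge\pi(x)/e$. For $z\in\{x,x'\}$, either expression for $c$ then gives
$$c(z,y)\ge\frac{\pi(x)}{4e}(\varphi(z)-\varphi(y))^2 .$$
Since $8e<22$, (9) follows. Now integrate (9) over $y\in(x+E)\cap(x'+E)$ and use (1). □

Define
$$\omega=\frac{\varepsilon^2}{4\cdot10^5\,n^2L^2},\qquad W(x)=\omega\Big(\frac{s(x)}\varepsilon-\frac12\Big).$$
Then $|W|\le1$. The following inequality is the main step of the analysis.

**Proposition 4.1** *For every $\varphi\in L^2(\pi\,dx)$,*
$$\langle\varphi,(I-P)\varphi\rangle_\pi\ge\langle\varphi,W\varphi\rangle_\pi .$$

*Proof* Put $a=\varepsilon/(256n^2L)$ and $b=2an<1$. By (3),
$$ma\delta=\frac1{2\sqrt n},\qquad\frac{a\delta}\tau=\frac{8b}\varepsilon=\frac1{16nL}.\tag{10}$$
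Fix $o\in\mathbb R^n$ and consider the concentric cells
$$C_o=\{u:q(u-o)\le\delta/2\},\qquad A_o=\{u:q(u-o)\le(1-2a)\delta/2\}.$$
Let $\gamma$ be the minimum of $q^*$ on the convex hull of the subgradients of $g$ at points of $C_o$. The cell $C_o$ lies in the $q$-ball of radius $\delta$ around each of its points. Hence
$$\gamma\ge s(\Psi(u))\quad\text{for all }u\in C_o.\tag{11}$$
By the minimax theorem, there is $d$ with $q(d)\le1$ and $\langle v,d\rangle\le-\gamma$ for all these subgradients $v$.

Let $u\in A_o$, and put $u'=u+a\delta d$, $x=\Psi(u)$ and $x'=\Psi(u')$. The segment $[u,u']$ lies in $C_o$. Lebourg's theorem and (11) give $f(x')\le f(x)-a\delta s(x')$. By (10), this means
$$\pi(x)\le e^{-8bs(x')/\varepsilon}\,\pi(x').$$
Safety gives $\|x'-x\|_{H^{-1}}\le m\,q(u'-u)\le1/(2\sqrt n)$, so Lemma 4.1 applies. Using the elementary inequality $(1-b)(r+t)^2\le r^2+t^2/b$, we obtain
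$$(1-b)\,\pi(x)\varphi(x)^2\le e^{-8bs(x')/\varepsilon}\,\pi(x')\varphi(x')^2+\frac{44}b\,(D(x)+D(x')).$$
Integrate over $u\in A_o$. The map $u\mapsto u'$ is a translation of $A_o$ into $C_o$, so
$$(1-b)\int_{A_o}(\pi\varphi^2)\circ\Psi\,du\le\int_{C_o}\Big(e^{-8bs/\varepsilon}\pi\varphi^2+\frac{88}bD\Big)\circ\Psi\,du .$$

This inequality no longer contains $d$. Integrate it over $o\in\mathbb R^n$, divide by the common volume of the cells $C_o$, and use that $\Psi$ preserves measure. The result is
$$(1-b)(1-2a)^n\int\pi\varphi^2\le\int e^{-8bs/\varepsilon}\pi\varphi^2+\frac{88}b\int D .$$
We have $(1-b)(1-2a)^n\ge1-2b$. By (10), $8bs/\varepsilon\le1$, so $e^{-8bs/\varepsilon}\le1-4bs/\varepsilon$. Therefore
$$\int D\ge\frac{b^2}{22}\int\Big(\frac s\varepsilon-\frac12\Big)\pi\varphi^2 .$$
Finally, $b=\varepsilon/(128nL)$ gives $b^2/22\ge\omega$. Since $\int D\ge0$, the coefficient may be decreased to $\omega$. The claim follows from (8). □

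A Feynman–Kac argument now turns this inequality into a sufficient decrease condition along the trajectory.

**Proposition 4.2** *Fix $z$. Draw $y_1$ uniformly from $z+E$, and stop if $(z,y_1)$ is steep. Otherwise, let $y_1,y_2,\dots$ be the walk. For each $k\ge1$, the probability that the walk reaches $y_k$ and*
$$\sum_{i=1}^kW(y_i)>\frac{f(z)-f(y_k)}{2\tau}+2+\frac n2\ln k+\ln\frac1{\beta_0}\tag{12}$$
*is at most $\beta_0$.*

*Proof* Proposition 4.1 gives $0\preceq P\preceq1-W\preceq e^{-W}$, where functions act by multiplication. Hence $S=e^{W/2}Pe^{W/2}$ has norm at most one.

Let $\nu$ be the density of $y_1$, restricted to the event that $(z,y_1)$ is not steep. Then $\int\nu^2\le1/|E|$. Define
$$X=\sum_{i=1}^kW(y_i)-\frac{W(y_1)+W(y_k)}2+\frac{f(y_k)-f(y_1)}{2\tau},$$
with $X=-\infty$ if the walk does not reach $y_k$. Since $y_k\in z+kE$, the Markov property and the Cauchy–Schwarz inequality give
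$$\mathbb Ee^X=\big\langle\nu\pi^{-1/2},\,S^{k-1}(\pi^{-1/2}\mathbf 1_{z+kE})\big\rangle_\pi\le\Big(\int\nu^2\Big)^{1/2}|kE|^{1/2}\le k^{n/2}.$$
Because $|W|\le1$ and $f(y_1)\le f(z)+\tau$, inequality (12) implies $e^X>k^{n/2}/\beta_0$. Markov's inequality completes the proof. □

### 4.2 Minimization algorithm

The algorithm below stops as soon as it has recorded $N$ iterates $x_1,\dots,x_N$.

**Algorithm 2** Minimization algorithm

**Step 0** (Initialization) Put $z=x_0$ and $H=m^{-2}I$.

**Step 1** (Start a phase) Put $x=z$ and draw $y$ uniformly from $x+E(H)$. If $(x,y)$ is steep, go to Step 3. Otherwise put $x=y$ and record $x$.

**Step 2** (Walk) Draw $y$ uniformly from $x+E(H)$. If $(x,y)$ is steep, go to Step 3. Otherwise replace $x$ by $y$ with probability $\alpha(x,y)$. Record $x$, whether or not it has moved, and repeat Step 2.

**Step 3** (Update the metric) Update $H$ by applying Algorithm 1 to $(x,y)$. If this was the $J$th update, stop with failure. Otherwise let $z$ be a point of least value among $x_0$ and the recorded iterates, and go to Step 1.

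With an absolute constant $C$, set
$$\lambda=\ln\Big(\frac{3nL\ln\kappa}{\varepsilon\beta}\Big(1+\frac\Delta{\delta\varepsilon}\Big)\Big),\qquad N=\Big\lceil C\,\frac{n^3L^2}{\varepsilon^2}\Big(\frac\Delta{\delta\varepsilon}+n\lambda\ln\kappa\Big)\Big\rceil.\tag{13}$$

**Theorem 4.1** *There is an absolute constant $C$ for which the following holds. Suppose that $f(x_0)-\inf f\le\Delta$ and that $f$ has an admissible norm. Then Algorithm 2, with the parameters (3) and (13), uses at most*
$$O\Big(\frac{n^3L^2\Delta}{\delta\varepsilon^3}+\frac{n^4L^2}{\varepsilon^2}\,\lambda\ln\kappa+n\lambda\ln^2\kappa\Big)\tag{14}$$
*values of $f$. For each admissible frame, with probability at least $1-\beta$, it records $N$ iterates and*
$$\frac1N\sum_{i=1}^Ns(x_i)\le\varepsilon.\tag{15}$$

*Proof* At most $5n\ln\kappa$ updates precede any call of Algorithm 1. By Lemma 3.1, each call therefore has $H\preceq\kappa^5m^{-2}I$, and Proposition 3.1 applies. Outside an event of probability $7J\beta_0\ln\kappa$, all the matrices produced are safe.

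A safe matrix satisfies $H^{-1}\preceq m^2\kappa^2I$. If the matrix after $j$ updates is safe, Lemma 3.1 gives $(3/2)^j\le\kappa^{2n}$, so $j<J$. Thus, when all matrices are safe, the algorithm does not fail and records $N$ iterates.

Apply Proposition 4.2, conditionally on the past, to each phase that starts with a safe matrix and to each $k\le N$. Outside an event of probability $JN\beta_0$, inequality (12) never occurs in these phases. By (3), the two exceptional events have total probability at most $\beta$.

Assume that neither event occurs. Let $z_j$ be the point $z$ of phase $j$, and define it once more after the last phase. The last iterate of a nonempty phase $j$ has value at least $f(z_{j+1})$. Hence the differences $f(z)-f(y_k)$ of the phases add up to at most $\Delta$. Summing over the phases gives
$$\omega\sum_{i=1}^N\Big(\frac{s(x_i)}\varepsilon-\frac12\Big)\le\frac{8n\Delta}{\delta\varepsilon}+J\Big(2+\frac n2\ln N+\ln\frac1{\beta_0}\Big).\tag{16}$$
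For $C\ge1$ we have $N\le2Ce^{5\lambda}$. So $\ln N$ and $\ln(1/\beta_0)$ are $O(\lambda+\ln C)$, and the right side of (16) is
$$O\Big((1+\ln C)\,n\Big(\frac\Delta{\delta\varepsilon}+n\lambda\ln\kappa\Big)\Big).$$
For a sufficiently large absolute $C$, this is at most $\omega N/2$. This proves (15).

Outside Algorithm 1, at most $N+J+1$ function values are used. Each of the at most $J$ calls of Algorithm 1 uses at most $12k_1\ln\kappa+k_2=O(\lambda\ln\kappa+n^3\lambda)$ values. Adding these counts gives (14). □

**Remark 4.1** To return one point, take $\beta\le\varepsilon/L$ and choose a uniformly random iterate $\hat x$, with $\hat x=x_0$ in case of failure. Then $\mathbb E\,s(\hat x)\le2\varepsilon$ in every admissible frame, although the distribution of $\hat x$ depends on no frame. We do not claim that an individual point is stationary in all frames at once, and the algorithm returns no certificate.

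For the norms used in variable metric methods, the comparison can be made in hindsight.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, run Algorithm 2 with $\beta(3n\kappa^2)^{-n^2}$ in place of $\beta$. With probability at least $1-\beta$, the bound*
$$\frac1N\sum_{i=1}^Ns(x_i)\le2\varepsilon$$
*holds simultaneously for all frames $(p,p,\mathrm{Id})$ in which $p(x)=\langle Ax,x\rangle^{1/2}$ is admissible. The cost is (14), with $\lambda$ increased by $n^2\ln(3n\kappa^2)$.*

*Proof* Take $A$ symmetric, so that $I\preceq A\preceq\kappa^2I$. Round its entries to the nearest multiples of $1/n$ and add $I$. The resulting matrix $A'$ satisfies $A\preceq A'\preceq4A$, and at most $(3n\kappa^2)^{n^2}$ matrices $A'$ can occur.

The norm $q$ defined by $A'$ satisfies $p\le q\le2p$, so $(p,q,\mathrm{Id})$ is admissible. Its stationarity measure depends only on $A'$. By a union bound, (15) holds for all these measures with probability at least $1-\beta$. Finally, a $p$-ball contains the $q$-ball with the same center and radius, and $p^*\le2q^*$. So the measure for $p$ is at most twice the measure for $q$. □

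Nonlinear frames give global minimization results.

**Corollary 4.2** *Suppose that, in some admissible frame, $g=f\circ\Psi$ is convex and has a minimizer $u^*$. Let $h>0$ and $0<\mu\le L$, and assume that*
$$g(u)-g(u^*)\ge\mu\,q(u-u^*)\quad\text{whenever }g(u)-g(u^*)\ge h.\tag{17}$$
*Run Algorithm 2 with $\delta=h/(4L)$ and $\varepsilon=\mu/3$. With probability at least $1-\beta$, its best iterate has value less than $\min f+h$.*

*If (17) holds for all $h>0$, then $k$ successive runs reach the value $\min f+2^{-k}\Delta$ with probability at least $1-\beta$. They use*
$$O\big(k\,[\,n^3(L/\mu)^3+n^4(L/\mu)^2\lambda'\ln\kappa+n\lambda'\ln^2\kappa\,]\big)$$
*function values, where $\lambda'=\ln(3knL\ln\kappa/(\mu\beta))$.*

*Proof* Suppose that $t=g(u)-g(u^*)\ge h$. For $q(u'-u)\le\delta$ and $v\in\partial g(u')$, convexity gives
$$\langle v,u-u^*\rangle\ge g(u')-g(u^*)-L\delta\ge t-2L\delta\ge t/2 .$$
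By (17), $s(\Psi(u))\ge\mu/2>\varepsilon$. Hence (15) forces some iterate to have gap less than $h$.

For the second claim, use failure probability $\beta/k$ in each run. Restart from the best point, and let $h$ be half the current bound on the gap. In every run, the ratio $\Delta/(\delta\varepsilon)$ in (14) then equals $24L/\mu$. □

By convexity, (17) holds with $\mu=\min\{L,h/R\}$ whenever the level set $\{g\le g(u^*)+h\}$ lies within $q$-distance $R$ of $u^*$.

**Remark 4.2** In Corollary 4.2, $f$ itself may have spurious stationary points. For example, Nesterov's function
$$f(x)=\tfrac14|x_1-1|+\big|x_2-2|x_1|+1\big|$$
is Clarke stationary at the nonminimizing point $(0,-1)$ [23]. This point passes the Goldstein test for every radius and every norm. However, the area-preserving Lipschitz map $\Psi(u)=(u_1,\,u_2+2|u_1|-1)$ turns $f$ into $\frac14|u_1-1|+|u_2|$. So the second part of the corollary applies.

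## 5 Lower bounds

### 5.1 The cost of not knowing the norm

When an ellipsoidal norm is known and $L,\Delta,\delta,\varepsilon$ are constants, $O(1)$ gradients suffice [6–8]. We show that this fails for an unknown norm. A *local oracle* is one whose answer depends only on the restriction of $f$ to an arbitrarily small neighborhood of the query. The proof uses a randomly rotated chain, a standard device; see [24].

**Proposition 5.1** *Let $T\ge2$ be an integer, $\kappa\ge3T$ and $n\ge T+800T^3\ln(20T^2)$. Put $x_0=0$, $L=2$, $\Delta=1$ and $\delta=1/20$. Consider a randomized algorithm that makes fewer than $T$ calls to a local oracle. There are a function $f$ with gap at most $\Delta$ and an admissible ellipsoidal norm $p$ such that, in the frame $(p,p,\mathrm{Id})$, the output satisfies $s>1/12$ with probability at least $9/10$.*

*Proof* Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors. Put $w_i(x)=\sqrt T\langle v_i,x\rangle$ and
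$$r_1=w_1-1,\qquad r_i=\sqrt T\,(w_i-w_{i-1})\quad(2\le i\le T).$$
With $\theta=1/(10\sqrt T)$, define
$$F(x)=\Big(\sum_{i=1}^T\big(|r_i(x)|-\theta(1+\|x\|)\big)_+^2\Big)^{1/2},\qquad f(x)=\max\{F(x),\|x\|-1\}.$$
Let $p(x)^2=\|r(x)-r(0)\|^2+\|x\|^2$. Then $\|x\|\le p(x)\le3T\|x\|$, and $f$ is $1.1$-Lipschitz with respect to $p$. The unit vector $x^*=T^{-1/2}\sum v_i$ satisfies $r(x^*)=0$. So $\min f=0$, while $f(0)\le1$.

Where $F(y)>0$ and $y\ne0$, put $\mu_i=(|r_i(y)|-\theta(1+\|y\|))_+/F(y)$. Then
$$\langle\nabla F(y),y-x^*\rangle\ge\sum_i\mu_i\big(|r_i(y)|-\theta(1+\|y\|)\big)=F(y).$$
The same inequality holds for the function $\|y\|-1$. Passing to limits and convex combinations, we get
$$\langle v,y-x^*\rangle\ge f(y)\quad\text{if }f(y)>0\text{ and }v\in\partial f(y).\tag{18}$$
The definitions also give $\|x\|\le1+f(x)$ and $\|r(x)\|\le1.1f(x)+0.2$. Therefore $p(x-x^*)\le2.1f(x)+2.2$.

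Suppose that $|w_T(x)|\le\|x\|/(20T)$. Since $w_T-1=r_1+T^{-1/2}\sum_{i\ge2}r_i$, we have
$$1-\frac{1+f(x)}{40}\le\sqrt2\,\|r(x)\|\le\sqrt2\,(1.1f(x)+0.2).$$
Thus $f(x)\ge0.4$. If $p(y-x)\le\delta$ and $v\in\partial f(y)$, then (18) and the Lipschitz bound give $\langle v,x-x^*\rangle\ge f(x)-0.11$. Hence
$$s(x)\ge\frac{f(x)-0.11}{2.1f(x)+2.2}>\frac1{12}.\tag{19}$$

Let $f_i$ be obtained from $f$ by keeping only the first $i$ terms in $F$. We may assume that the algorithm makes queries $y_1,\dots,y_{T-1}$ and outputs $y_T$. Simulate it by answering the $i$th query with $f_i$. Then $y_i$ depends only on $v_1,\dots,v_{i-1}$ and the random seed. By (2), outside an event of probability $2T^2e^{-(n-T)/(800T^3)}\le1/10$,
$$|w_j(y_i)|\le\|y_i\|/(20T)\quad\text{for all }i\le j\le T .$$
In that case, $|r_j(y_i)|\le\theta\|y_i\|$ for $j>i$, so $f=f_i$ near $y_i$. The simulation is then the true run, and (19) holds at the output. Averaging yields a fixed choice of the vectors with the stated property. □

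Thus the cost is at least of order $\min\{\kappa,(n/\ln n)^{1/3}\}$. In particular, a bound that is polylogarithmic in $\kappa$ must contain a power of $n$.

### 5.2 The role of volume preservation

The next construction hides a cone of descent, an idea due to Kornowski and Shamir [25].

**Proposition 5.2** *Delete measure preservation from Definition 2.1. There are absolute constants $L,\Delta,\delta,\varepsilon$ with the following property. Let $n\ge2$, and let the oracle return $f(x)$ and the shortest element of $\partial f(x)$. A randomized algorithm that outputs a point with $s\le\varepsilon$ with probability at least $1/2$, for every function with gap at most $\Delta$ and each admissible frame, needs at least $\frac12e^{n/8}-1$ queries. This holds even if $p$ is Euclidean, $\Psi$ is bi-Lipschitz with an absolute constant, and $f\circ\Psi$ is convex.*

*Proof* Let $\gamma:[0,\pi]\to\mathbb R^2$ be the piecewise linear path that passes through $(-1,0)$, $(-1,1)$, $(1,1)$, $(1,0)$ at the angles $0,\pi/3-\pi/6,\pi/3,\pi$. The map
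$$\Phi_0(\rho\cos\vartheta,\rho\sin\vartheta)=\rho\,\gamma(\vartheta)$$
is a bi-Lipschitz homeomorphism of the closed upper half-plane that preserves its boundary. Let $C_0\ge1$ be a Lipschitz constant for $\Phi_0$ and its inverse.

Fix a unit vector $w$. For $r\ge0$ and unit vectors $z\perp w$, define
$$\Phi(tw+rz)=t'w+r'z,\qquad\text{where }(t',r')=\Phi_0(t,r).$$
The squared distance between $t_1w+r_1z_1$ and $t_2w+r_2z_2$ is
$$(t_1-t_2)^2+(r_1-r_2)^2+r_1r_2\|z_1-z_2\|^2 .$$
Moreover $r/C_0\le r'\le C_0r$, because the boundary is preserved. Hence $\Phi$ and $\Psi=\Phi^{-1}$ are $C_0$-Lipschitz.

Put $f(x)=\max\{\langle w,\Phi(x)\rangle,-1\}$ and $x_0=0$. Take $q=C_0\|\cdot\|$, $L=C_0$, $\Delta=1$, $\delta=1/2$ and $\varepsilon=1/(2C_0)$. Then $g(u)=\max\{\langle w,u\rangle,-1\}$ is convex, and $s(x)=2\varepsilon$ whenever $f(x)\ge0$.

Outside the cone $\{x:\langle w,x\rangle\ge\|x\|/2\}$, we have $f(x)=\|x\|$. At the origin, the oracle returns value zero and subgradient zero, as it does for $\|\cdot\|$. Run the algorithm with $k$ queries on the function $\|\cdot\|$, and choose $w$ uniformly and independently. By (2), the probability that a nonzero query or output lies in the cone is at most $(k+1)e^{-n/8}$. Otherwise the run on $f$ is identical, and its output has $s=2\varepsilon$. Therefore $(k+1)e^{-n/8}\ge1/2$. □

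## 6 Conclusions

For nonconvex Lipschitz functions, a variable metric can compete with a well-scaled norm that it is never shown. Compared with the bound for a known Euclidean metric, the price is a factor $n^3$ and an additive term that is polylogarithmic in the conditioning. The same algorithm competes with volume-preserving Lipschitz coordinates. The lower bounds show that neither a power of $n$ nor some restriction on the distortion of volume can be avoided.

The results concern oracle complexity in exact arithmetic. The constants are large, the powers of $n$ in the upper and lower bounds do not match, and no numerical experiments were carried out. We do not know whether the dependence on $L/\varepsilon$ can be made logarithmic while the norm remains unknown. We also do not know whether a descent method with genuine secant updates, such as that of [4], can achieve a comparable guarantee.
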